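# Parameterized Repair by Monitors of Unbounded Size, and a Rank Dichotomy for Deadlock Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized repair restricts process templates so that systems with any number of processes become correct. The known method for rendezvous and broadcast systems cannot add states, and it has no exact treatment of deadlocks in the presence of broadcasts. We determine how far each of these limits can be lifted.

First, we let a repair use a monitor of arbitrary size that observes either the transitions of a controller process or the broadcasts. It is decidable whether some monitor avoids a given upward-closed set of errors, and finite monitors suffice. The problem is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, even for clients that only talk to a scheduler.

Second, we classify deadlock detection by the set of broadcast matrices that a system may use. Receivers are deterministic, and systems may have a controller, rendezvous, and further states that ignore broadcasts. The problem is decidable if and only if the rank of every product of these matrices equals the least rank of a factor, and it is then Ackermann-complete.

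Asking for both a finite monitor of unrestricted size and exact deadlock-freedom is undecidable.

## I. Introduction

Many concurrent systems are meant to work for any number of processes. If the processes communicate by pairwise rendezvous [2] or by broadcast [3], a parameterized model checker can decide whether an error is reachable for some number of them. Jacobs, Sakr and Völp [1] turned such a model checker into a repair algorithm. Given non-deterministic templates, it searches for transitions whose removal makes systems of all sizes safe without creating a deadlock.

This method has two limits. If no repair exists within the given states, the designer has to supply more states and try again, without knowing whether any number of states will do. Adding states automatically is left open in [1]. Moreover, deadlock detection for broadcast protocols is shown there to be undecidable, so the method relies on approximations or on hand-written constraints.

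**Repair with Memory: an Example.** Suppose that each client alternately sends $write!$ and $done!$, that a scheduler with one state accepts both messages, and that two clients must never write at once. Keeping $write?$ is unsafe, and deleting it causes a deadlock. The repair needs a second scheduler state, which remembers that a client is writing. In general, messages do not tell the scheduler which transitions the clients took. Its memory must then account for all configurations that are consistent with what it has seen, in systems of all sizes.

**Research Challenges.** We address three questions.

- **C1** Can one decide whether *some* amount of added memory allows a safe repair?
- **C2** How hard is this problem, and how much memory can be necessary?
- **C3** Which broadcasts make deadlock detection undecidable?

**Contributions.** We model added memory by a *monitor*, an automaton that chooses the current restriction of the transition relation. It observes either the transitions of the controller or the broadcasts. The repairs of [1] are the monitors with one state.

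For C1, we give an algorithm for upward-closed sets of errors. It returns either a finite monitor that is safe for all sizes, or the least size for which no monitor is safe (Theorem 1). It adapts a known method for games of incomplete information [5], [6].

For C2, we prove that the problem is $\mathbf F_{\omega^\omega}$-complete (Theorem 2). The lower bound holds for systems shaped like the example, in which clients never talk to each other. For such systems, checking a given finite monitor takes exponential space [14]. Deciding whether one exists is strictly harder than Petri net reachability.

For C3, we prove a dichotomy (Theorem 3). Fix a set of broadcast matrices, and allow any controller, rendezvous and internal transitions, as well as further states that ignore broadcasts. Deadlock detection is decidable exactly if all products of the matrices satisfy

$$\operatorname{rank}(M_1\cdots M_k)=\min_i \operatorname{rank}(M_i).$$

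We call this condition *rank stability*. It can be tested in polynomial time, it extends to regular constraints on the order of broadcasts, and it holds for the MESI protocol as modeled in [1]. Together with Theorem 4, this gives the following picture of the repair problem.

| Requirement | Deleting transitions only | Finite monitor of any size |
|---|---|---|
| safe | decidable [1] | $\mathbf F_{\omega^\omega}$-complete |
| safe and deadlock-free, rank-stable | $\mathbf F_\omega$-complete | semi-decidable, undecidable |
| safe and deadlock-free, not rank-stable | not semi-decidable | not semi-decidable |

## II. System Model

**Processes.** A *template* $U$ has a finite set of states $Q_U$, an initial state $init_U$, and a set $\delta_U$ of transitions labeled $\tau$, $a!$, $a?$, $a!!$ or $a??$. The system $A\|B^n$, for $n\ge1$, consists of one controller $A$ and $n$ copies of $B$. It has three kinds of steps.

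- *Internal:* one process takes a $\tau$-transition.
- *Rendezvous:* two processes take an $a!$- and an $a?$-transition.
- *Broadcast:* one process takes an $a!!$-transition. Every other process takes an $a??$-transition if it has one, and otherwise stays where it is.

A system without broadcasts is *pairwise*. Let $\delta=\delta_A\cup\delta_B$.

**Counter System.** The set of configurations is $S=Q_A\times\mathbb N^{Q_B}$, and $|s|$ is the number of $B$-processes in $s$. We write $s_n$ for the initial configuration of $A\|B^n$, and $S_0=\{s_n : n\ge1\}$. Let $(q,\mathbf c)\le(q',\mathbf c')$ if $q=q'$ and $\mathbf c\le \mathbf c'$ componentwise. Upward and downward closures are written $\uparrow$ and $\downarrow$.

**Restrictions and Observations.** A *restriction* is a set $\gamma\subseteq\delta$ of transitions to be kept. As in [1], a Boolean formula over $\delta$ describes a set $\Gamma\neq\emptyset$ of admissible restrictions. Each step has an *observation*, which belongs to a finite set $O$ or is the silent observation $\varepsilon$. We consider two modes.

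- *Scheduler mode.* Every $\gamma\in\Gamma$ contains $\delta_B$. The observation is the transition that $A$ takes in the step, if any.
- *Snooping mode.* $\Gamma$ is arbitrary. The observation is the action that is broadcast in the step, if any.

We write $s\to_{\gamma,o}s'$ for a step with observation $o$ of the templates restricted to $\gamma$.

**Monitors.** A *monitor* has a possibly infinite set $M$ of states, an initial state $m_0$, and maps $out:M\to\Gamma$ and $upd:M\times O\to M$. Put $upd(m,\varepsilon)=m$. The monitored system has a step from $(m,s)$ to $(upd(m,o),s')$ whenever $s\to_{out(m),o}s'$.

A finite monitor amounts to adding states to the templates. In scheduler mode, $A$ gets the states $M\times Q_A$. In snooping mode, every process keeps a copy of the monitor. The copies agree because everyone hears every broadcast.

**The Monitor Repair Problem.** An *instance* consists of $A$, $B$, $\Gamma$, a mode, and a finite set $ERR\subseteq S$. A monitor is *safe for size $n$* if no configuration in ${\uparrow}ERR$ is reachable from $(m_0,s_n)$. It is *safe* if this holds for all $n$. It is *deadlock-free* if, for all $n$, every reachable pair has a successor. The *monitor repair problem* asks whether an instance has a finite safe monitor.

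**Complexity Classes.** We follow Schmitz [4]. Limit ordinals have the fundamental sequences $(\alpha+\omega^{\beta+1})(x)=\alpha+\omega^\beta\cdot(x+1)$ and $(\alpha+\omega^\lambda)(x)=\alpha+\omega^{\lambda(x)}$. Let

$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x).$$

The class $\mathbf F_\alpha$ contains the problems that are solvable in time $F_\alpha(p(n))$ for a function $p$ from a lower level of the hierarchy. For the Ackermannian class $\mathbf F_\omega$, the function $p$ and the reductions are primitive recursive. For $\mathbf F_{\omega^\omega}$ they are multiply recursive. The hierarchy is strict, so an $\mathbf F_{\omega^\omega}$-hard problem is not multiply recursive.

## III. Monitor Repair Algorithm

This section addresses C1. The algorithm searches backwards from the errors, like the model checker in [1], but it works on *sets* of configurations.

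**Predecessors.** For $K\subseteq S$, let $post_{\gamma,o}(K)$ be the set of $\to_{\gamma,o}$-successors of $K$. For $o=\varepsilon$ we include $K$ itself. Define the finite, computable set

$$pb_{\gamma,o}(s)=\{r : |r|\le|s|+2,\ s\in{\downarrow}post_{\gamma,o}(\{r\})\}.$$

**Lemma 1.** $s\in{\downarrow}post_{\gamma,o}(K)$ *if and only if* $pb_{\gamma,o}(s)$ *meets* ${\downarrow}K$.

*Proof.* A larger configuration can copy any step with the same observation, since the extra processes stay or receive. Conversely, take a step from $K$ to a configuration above $s$. Delete all $B$-processes except $|s|$ that cover $s$ and the at most two that initiate the step or meet in it. What remains is a step with the same observation from an element of $pb_{\gamma,o}(s)$. ∎

**Losing Positions.** A *position* $(\gamma,K)$ describes a monitor that has chosen $\gamma$ while the system may be anywhere in $K$. Let $L_0$ contain the positions with $K\cap{\uparrow}ERR\ne\emptyset$. Let $(\gamma,K)\in L_{i+1}$ if

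1. $(\gamma,post_{\gamma,\varepsilon}(K))\in L_i$, or
2. there is $o\in O$ such that $(\gamma',post_{\gamma,o}(K))\in L_i$ for all $\gamma'\in\Gamma$.

For a finite set $H$, let $Back_{\gamma,o}(H)$ consist of the sets obtained by choosing one element of $pb_{\gamma,o}(s)$ for each $s\in H$. Let $E_0=\{(\gamma,\{s\}):\gamma\in\Gamma,\ s\in ERR\}$. Let $E_{i+1}$ contain $(\gamma,H')$ if

1. $H'\in Back_{\gamma,\varepsilon}(H)$ for some $(\gamma,H)\in E_i$, or
2. $H'\in Back_{\gamma,o}(\bigcup_{\gamma'\in\Gamma}H_{\gamma'})$ for some $o\in O$ and some pairs $(\gamma',H_{\gamma'})\in E_i$, one for each $\gamma'$.

By Lemma 1, $H\subseteq{\downarrow}post_{\gamma,o}(K)$ if and only if some $H'\in Back_{\gamma,o}(H)$ is contained in ${\downarrow}K$. Induction on $i$ therefore gives

$$(\gamma,K)\in L_i\iff H\subseteq{\downarrow}K\text{ for some }(\gamma,H)\in E_i.\tag{1}$$

In particular, $L_i$ is closed under enlarging $K$, and so $L_i\subseteq L_{i+1}$.

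**Algorithm 1: Monitor Repair**

```
1  compute E_0, E_1, ... until every pair in E_{i+1} lies in L_i
2  E ← E_i,  L ← L_i                 // L is represented by E via (1)
3  if (γ, S_0) ∉ L for some γ ∈ Γ
4      return the monitor built from E in the proof of Theorem 1
5  else return the least n such that (γ, {s_n}) ∈ L for all γ ∈ Γ
```

**Properties of Algorithm 1.**

**Theorem 1.** *Algorithm 1 terminates. If it returns a monitor, this monitor is finite and safe. If it returns $n$, then no monitor, finite or infinite, is safe for size $n$, and one finite monitor is safe for all smaller sizes.*

*Proof. Termination.* In each round $i$ in which the test in Line 1 fails, pick $(\gamma_i,H_i)\in E_{i+1}\setminus L_i$. If $i<j$, $\gamma_i=\gamma_j$ and $H_i\subseteq{\downarrow}H_j$, then $(\gamma_j,H_j)\in L_{i+1}\subseteq L_j$, which is false. By the lemmas of Dickson and Higman, $H\subseteq{\downarrow}H'$ is a well-quasi-order on finite subsets of $S$. Hence there are only finitely many such rounds. At the end $L_{i+1}=L_i=L$. The number in Line 5 exists, because the sets in $E$ are finite and $S_0$ is a chain.

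*Soundness.* Fix $\gamma$. Form a set $T$ by choosing one configuration from each $H$ with $(\gamma,H)\in E$, and call $S\setminus{\uparrow}T$ a *$\gamma$-region*. There are finitely many regions. By (1), $(\gamma,K)\notin L$ if and only if $K$ is contained in a $\gamma$-region.

The states of the monitor are the pairs $(\gamma,D)$ in which $D$ is an inclusion-maximal $\gamma$-region. The output of this state is $\gamma$. Since $(\gamma,D)\notin L=L_{i+1}$, we have three facts.

- $D$ contains no error.
- $post_{\gamma,\varepsilon}(D)$ contains $D$ and lies in a $\gamma$-region. By maximality it equals $D$.
- For each $o\in O$, some state $(\gamma',D')$ satisfies $post_{\gamma,o}(D)\subseteq D'$. We take it as the successor on $o$.

The last inclusion can be tested. If $D$ and $D'$ come from $T$ and $T'$, it says that $pb_{\gamma,o}(s)\subseteq{\uparrow}T$ for all $s\in T'$.

Start in a state $(\gamma,D)$ with $S_0\subseteq D$. The configuration then always lies in the current region, so the monitor is safe. If Line 5 returns $n>1$, start instead in a state with $s_{n-1}\in D$. Regions are downward closed, so this monitor is safe for all sizes below $n$.

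*Completeness.* Take any monitor and any state $m$ of it. We claim that if $(out(m),K)\in L_i$, then an error is reachable from $(m,s)$ for some $s\in K$. This is clear for $i=0$. In case 1 of the definition of $L_{i+1}$, apply the induction hypothesis to $m$. In case 2, apply it to $upd(m,o)$. The claim for $m_0$ and $\{s_n\}$ finishes the proof. ∎

In particular, an instance with an infinite safe monitor also has a finite one.

## IV. The Complexity of Monitor Repair

This section addresses C2.

**Theorem 2.** *The monitor repair problem is $\mathbf F_{\omega^\omega}$-complete in both modes. In scheduler mode, hardness holds for pairwise systems in which $B$ only sends, $A$ is deterministic and only receives, and the error is a single state of $A$.*

The upper bound follows from a length function theorem and is proved in Appendix A. For the lower bound we introduce programs that compute with sets of vectors. Lemma 2 simulates them in the scheduler's uncertainty about the clients, and Lemma 3 shows that their reachability problem is hard. As $\mathbf F_{\omega^\omega}$ is closed under complement, the theorem follows.

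### A. Set Programs

A *set program* of dimension $d$ has finitely many locations, variables and rules. One location is initial and one is the *goal*. Each variable holds a finite downward-closed subset of $\mathbb N^d$, which is initially empty.

A *term* in parameters $\mathbf z=(z_1,z_2,\dots)$ is an expression $\mathbf v_0+\sum_h z_h\mathbf v_h$ with constants $\mathbf v_h\in\mathbb N^d$. A rule has a source and a target location, *premises* $X_i(f_i)$, a set of variables that it *erases*, and *conclusions* $Y_j(g_j)$. Here $X_i,Y_j$ are variables and $f_i,g_j$ are terms.

The rule can fire with any vector $\mathbf z$ of natural numbers such that $f_i(\mathbf z)\in X_i$ for all $i$. It empties the erased variables and then adds ${\downarrow}g_j(\mathbf z)$ to $Y_j$ for each $j$.

**Lemma 2.** *From a set program one can construct, in elementary time, an instance that has a safe monitor if and only if the goal is unreachable. The instance can be of the form in Theorem 2, or in snooping mode.*

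The idea is that a single run stores at most one vector of one variable. The monitor does not see which one, so it has to reckon with all of them. It may challenge a premise, and the challenge leads to an error exactly if the premise holds.

*Proof.* The states of $B$ are $init$, the *counter states* $c_1,\dots,c_d$, and the *witness states* $blank$, $pay_i$, $rec_j$ and $[X]$ for each variable $X$. All transitions of $B$ are sends. In the table, $r$ is a rule with premises $X_i(f_i)$ and conclusions $Y_j(g_j)$.

| Action | Transitions of $B$ |
|---|---|
| $start$ | $init\to blank$ |
| $new_k$ | $init\to c_k$ |
| $con_{j,k}$ | $c_k\to init$; a loop on $rec_j$ |
| $pre_{i,k}$ | $c_k\to init$; loops on all witness states except $pay_i$ |
| $tick_h$, $done$ | loops on all witness states |
| $open_r$ | loops on $blank$ and all $[X]$; $[X_i]\to pay_i$; $blank\to rec_j$ |
| $close_r$ | loops on $blank$ and all $[X]$ with $X$ not erased by $r$; $rec_j\to[Y_j]$ |
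| $check_{r,i}$ | a loop on $pay_i$ |

For each rule $r$ and each of its parameters $z_h$, fix a word $w_h$ as follows. It contains $pre_{i,k}$ as often as the coefficient of $z_h$ in coordinate $k$ of $f_i$ says. It contains the two-letter factor $new_k\,con_{j,k}$ as often as the coefficient of $z_h$ in coordinate $k$ of $g_j$ says. Define $w_0$ in the same way from the constant parts.

The scheduler $A$ first receives $start$ and enters the initial location. From the source of a rule $r$ it can receive any *block* of the form

$$open_r\; w_0\;\Big(\sum_h tick_h\,w_h\Big)^*\;done,$$

which leads to a state $ask_r$. A block determines $\mathbf z$, where $z_h$ counts the letters $tick_h$. From $ask_r$, the action $close_r$ leads to the target of $r$, and each $check_{r,i}$ leads to the goal. The error is that $A$ is in the goal. An admissible restriction keeps at least one transition out of each $ask_r$, and all other transitions.

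After $start$, exactly one process is in a witness state. Call it the witness, and let $\mathbf c$ count the processes in $c_1,\dots,c_d$. A factor $new_k\,con_{j,k}$ leaves $\mathbf c$ unchanged, unless a witness in $rec_j$ sends the second letter, in which case $\mathbf c(k)$ grows by one. A letter $pre_{i,k}$ lowers $\mathbf c(k)$ unless the witness sends it. Thus, within a block and with enough processes in $init$:

- a witness in $rec_j$ gains at most $g_j(\mathbf z)$, and can gain exactly that;
- with a witness in $pay_i$, the block can be completed if and only if $\mathbf c\ge f_i(\mathbf z)$ at its start;
- in the other witness states, $\mathbf c$ does not grow and can stay unchanged.

Let $u$ be a word that takes $A$ to a location without using a check. Let $\nu$ be the valuation produced by the rules and parameters in $u$, with premises ignored. Induction on the number of blocks gives two facts about the runs with action sequence $u$.

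1. Every such run ends with the witness in $blank$ and $\mathbf c=\mathbf 0$, or in some $[X]$ with $\mathbf c\in\nu(X)$.
2. For large $n$, some such run ends in $blank$. For every $\mathbf y\in\nu(X)$, some such run ends in $[X]$ with $\mathbf c\ge \mathbf y$.

So if $u$ is followed by a block for $r$ and $\mathbf z$, then

$$\text{some run can continue with } check_{r,i}\iff f_i(\mathbf z)\in\nu(X_i).\tag{2}$$

Suppose that the program can reach the goal. Take any monitor, and follow the blocks of a successful firing sequence. The state of the monitor depends only on the action sequence. If it ever enables a check at some $ask_r$, then (2) gives a run to the error. Otherwise it always enables $close_r$, and $A$ reaches the goal. Hence no monitor is safe.

Suppose that the goal is unreachable. Consider the infinite monitor that keeps track of $\nu$ and $\mathbf z$. At $ask_r$ it enables only $close_r$ if all premises hold, and otherwise only the check of a false premise. By (2), no check is ever executed. Hence $A$ follows a firing sequence, and the monitor is safe.

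For snooping mode, turn all actions into broadcasts. Let $A$ move to a harmless sink on every action for which it has no transition. An admissible restriction may now delete only close and check transitions of $B$. For each $r$, it must keep all transitions of $close_r$ or of some $check_{r,i}$. The runs that avoid the sink are those considered above, and the same argument applies. ∎

### B. Set Programs Are Hard

**Lemma 3.** *Reachability of the goal in set programs is $\mathbf F_{\omega^\omega}$-hard.*

We reduce from the following $\mathbf F_{\omega^\omega}$-complete problem [4, Sect. 2.3.2]: given a deterministic Minsky machine of size $\kappa$ whose counter sum never exceeds $F_{\omega^\omega}(\kappa)$, does it halt?

As in [8], [9], the program computes a large budget, simulates the machine, and then undoes the first computation to confirm that nothing was lost. The difficulty is that a set program can copy a set only one element at a time, and may drop elements whenever it does so.

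**A Long Descending Sequence.** Let $d=\kappa+3$, $b_t=(\kappa+1)2^t$ and $Box_t=\{0,\dots,b_t\}^d$. Let $\mathcal D_t$ be the family of downward-closed subsets of $Box_t$.

For distinct finite sets $C,D\subseteq\mathbb N^d$, write $D\prec C$ if the lexicographically greatest point on which they differ lies in $C$. This is a well-order that extends strict inclusion. Note also that $x\le y$ implies $x\le_{lex}y$.

Put $C_0=Box_0$. If $C_t\neq\emptyset$, let $x_t$ be the lexicographically least of its $\le$-maximal elements, and put

$$C_{t+1}=(C_t\setminus\{x_t\})\cup\{y\in Box_{t+1}:y<_{lex}x_t\}.$$

Then $C_{t+1}\in\mathcal D_{t+1}$ and $C_{t+1}\prec C_t$. Hence $C_T=\emptyset$ for some $T$.

**Lemma 4.**
*(a) If $D_0\succ\dots\succ D_k$ and $D_t\in\mathcal D_t$ for all $t$, then $k\le T$.*
*(b) $b_T\ge F_{\omega^\omega}(\kappa)$.*

*Proof.* (a) It suffices to show $D_t\preceq C_t$ by induction. This holds for $t=0$. For the step we have $D_{t+1}\prec C_t$. Let $z\in C_t\setminus D_{t+1}$ be the greatest point of difference. Then $z$ is maximal in $C_t$, since a larger element of $C_t$ would lie in $D_{t+1}$ and force $z\in D_{t+1}$. So $z\ge_{lex}x_t$. If $z>_{lex}x_t$, then $D_{t+1}\prec C_{t+1}$. If $z=x_t$, then $D_{t+1}\subseteq C_{t+1}$.

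(b) Consider the Hardy steps $(\alpha+1,x)\to(\alpha,x+1)$ and $(\lambda,x)\to(\lambda(x),x)$. It is standard that they lead from $(\omega^\beta,x)$ to $(0,F_\beta(x))$. Take $\beta=\omega^{\kappa+1}$ and $x=\kappa$, so that the final number is $F_{\omega^\omega}(\kappa)$.

Each ordinal on the way has the form $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_\ell}$ with $\omega^{\kappa+2}>\beta_1\ge\dots\ge\beta_\ell$. Identify $\beta_i$ with its coefficient vector in $\mathbb N^{\kappa+2}$, highest power first. Following [7, Lemma 3.1], encode $\alpha$ by

$$D(\alpha)={\downarrow}\{(\beta_i,i):1\le i\le\ell\}.$$

Let $\alpha<\alpha'$, and let $i$ be the first index at which their exponents differ or $\alpha$ has none. Then $z=(\beta'_i,i)$ is in $D(\alpha')\setminus D(\alpha)$. Every point of $D(\alpha)\setminus D(\alpha')$ is below some $(\beta_j,j)$ with $j\ge i$, and so is lexicographically smaller than $z$. Thus $D(\alpha)\prec D(\alpha')$.

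The maximum of $\ell$, $x+1$ and all coefficients is initially $b_0$, and a Hardy step at most doubles it. The encoding after $t$ steps therefore lies in $\mathcal D_t$. By (a) there are at most $T$ steps, so the final number is at most $b_T$. ∎

**Notation for Rules.** The variables are $N,R,X,Y,Z$, and short tuples are padded with zeros. We write $V\mathrel{+}=g$ for a conclusion $V(g)$, and $V:=g$ if the rule also erases $V$. A *loop* is a rule that may fire any number of times.

To *move $Y$ to $X$*, the program erases $X$, loops on $Y(y)\Rightarrow X\mathrel{+}=y$, and erases $Y$. Afterwards $X$ is a subset of the old $Y$, and it can be all of it.

We allow the side conditions $y\not\ge x$, $y<_{lex}x$ and $y>_{lex}x$. Once the deciding coordinate is fixed, the pairs satisfying such a condition are exactly the values of a pair of terms. A rule with a side condition thus stands for $d$ ordinary rules.

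*Proof of Lemma 3.* The program has three phases.

*Phase 1.* Set $N:=b_0$ and $X:=(b_0,\dots,b_0)$. Then repeat the following round any number of times.

1. $N(b),\ X(x)\ \Rightarrow\ N:=2b,\ R:=x$.
2. Loop: $R(x),\ X(y),\ y\not\ge x\ \Rightarrow\ Y\mathrel{+}=y$.
3. Loop: $R(x),\ N(y(1)),\dots,N(y(d)),\ y<_{lex}x\ \Rightarrow\ Y\mathrel{+}=y$.
4. Move $Y$ to $X$.

Let $x$ be the point chosen in step 1. Steps 2 and 3 may read a smaller point from $R$, but this only strengthens their side conditions. So the round removes $x$ from $X$, and every new point is lexicographically smaller than $x$. Hence $X$ decreases in the order $\prec$.

After $t$ rounds, $\max N\le b_t$ and $X\in\mathcal D_t$. By Lemma 4(a), the phase ends with $\max N\le b_T$. Equality can be reached: choosing $b=b_t$ and $x=x_t$, and dropping nothing, turns $C_t$ into $C_{t+1}$.

*Phase 2.* Erase $X$ and fire $N(b)\Rightarrow Z:=(\mathbf 0,b)$. The variable $Z$ holds the counters $\mathbf c$ of the machine and the unused budget. With $\mathbf u_i$ the $i$-th unit vector, the machine is simulated by these rules.

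- Increment: $Z(\mathbf c,r+1)\Rightarrow Z:=(\mathbf c+\mathbf u_i,r)$.
- Decrement: $Z(\mathbf c+\mathbf u_i,r)\Rightarrow Z:=(\mathbf c,r+1)$.
- Zero test: $Z(\mathbf c,r)\Rightarrow Z:=(\mathbf c,r)$, where $\mathbf c(i)$ is the constant $0$.
- Halt: $Z(\mathbf c,r)\Rightarrow N:=r+\sum_i\mathbf c(i)$, and go to Phase 3.

The set $Z$ always has one maximal vector, and the sum of this vector never grows. If the sum stays constant, every rule has read the maximal vector, so the simulation is faithful. By Lemma 4(b), the budget $b_T$ suffices. Hence Phase 3 can be entered with $\max N\ge b_T$ if and only if the machine halts.

*Phase 3.* Repeat the following round any number of times.

1. $R:=x$, for an arbitrary $x$.
2. Loop: $R(x),\ X(y),\ y>_{lex}x\ \Rightarrow\ R:=x,\ Y\mathrel{+}=y$.
3. $R(x),\ N(2b),\ X(x^{[j]})$ for all $j$ with $x(j)>0$ $\ \Rightarrow\ N:=b,\ Y\mathrel{+}=x$.
4. Move $Y$ to $X$.

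Here $x^{[j]}=(x(1),\dots,x(j-1),\,x(j)-1,\,2b,\dots,2b)$, and step 3 has one rule for each possible support of $x$. Finally, a rule with the premises $N(b_0)$ and $X(b_0,\dots,b_0)$ leads to the goal.

It remains to show that Phase 3, which starts with $X=\emptyset$, can reach the goal if and only if it starts with $\max N\ge b_T$.

Suppose that $\max N\ge b_T$. A round with $x=x_t$ and $b=b_t$ can turn $C_{t+1}$ into

$${\downarrow}(\{x_t\}\cup\{y\in C_{t+1}:y>_{lex}x_t\}).$$

This set is $C_t$, by the choice of $x_t$. So $T$ rounds lead from $C_T=\emptyset$ to $C_0$, and the goal is reached.

Conversely, suppose that the goal is reached after $k$ rounds. Number the rounds from the end, so that round $t$ turns a set $X_t$ into $X_{t-1}$. Then $X_k=\emptyset$ and $X_0\supseteq Box_0$. The final test on $N$ shows, by induction, that round $t$ uses a value $2b\ge b_t$. Thus $\max N\ge b_k$ at the start of the phase.

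Let $V_t=X_t\cap Box_t$. We prove that $V_t\succeq C_t$ for all $t\le\min(k,T)$. As $V_k=\emptyset$, this forces $k\ge T$ and completes the proof.

We have $V_0=C_0$. If the claim first fails at $t$, then

$$V_t\prec C_t\prec C_{t-1}\preceq V_{t-1}.$$

Let $x$ be the point used in step 3 of round $t$. The premises of that step give (i) below. Since the point in $R$ only decreases during the round, we also have (ii).

- (i) Every $y\in Box_t$ with $y<_{lex}x$ lies in $V_t$.
- (ii) Every $u\in V_{t-1}$ satisfies $u\le x$, or $u\le y$ for some $y\in X_t$ with $y>_{lex}x$.

Together they show $V_{t-1}\setminus V_t\subseteq\{x\}$. As $V_t\prec V_{t-1}$, the point $x$ lies in $V_{t-1}$ and is the greatest point on which these two sets differ. The set $C_t$ lies between them, so it agrees with both on all points $>_{lex}x$.

If $x\notin C_t$, then $C_t\subseteq V_t$ by (i), a contradiction.

So $x\in C_t$. Take $u\in V_{t-1}$. If $u\le x$, then $u\in C_t$. Otherwise take $y$ from (ii), and cap its coordinates at $b_t$ to obtain $y'\in V_t$. Since $u$ and $x$ lie in $Box_{t-1}$ and $b_{t-1}<b_t$, we still have $u\le y'$ and $y'>_{lex}x$. Hence $y'\in C_t$, and so $u\in C_t$. Thus $V_{t-1}\subseteq C_t$, again a contradiction. ∎

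**Corollary 1.** *Even for pairwise systems, no multiply-recursive function of the instance size bounds the size of a smallest safe monitor. The same holds for the least $n$ for which no monitor is safe.*

*Proof.* With the first bound, we could enumerate the monitors and check each by Petri net coverability [14]. With the second, we could compute the losing positions of one finite system $A\|B^n$. Either method would decide monitor repair in multiply-recursive time, contradicting Theorem 2. ∎

## V. Deadlock Detection in Broadcast Protocols

This section addresses C3. As in [1], [3], the receiving transitions of $B$ on broadcasts are now deterministic, under every admissible restriction. A broadcast then moves the receivers by a map $f$ on states. The 0/1 matrix of $f$ is the *broadcast matrix*, and its rank is $|\operatorname{im}f|$.

**Skeletons.** A *skeleton* $\mathcal K$ consists of a finite nonempty set $P$ and a finite directed multigraph with a map $f_e:P\to P$ on each edge $e$. All vertices are reachable from an initial vertex. The map of a walk is the composition of the maps on its edges. We extend all these maps by the identity outside $P$, and measure ranks on $P$.

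A system *follows* $\mathcal K$ if $P\subseteq Q_B$ and, in every finite run, the maps of the successive broadcasts are those of a walk from the initial vertex. Nothing else is required of $A$ and $B$. A skeleton with one vertex just prescribes a set of broadcast matrices. Larger skeletons also constrain their order.

We call $\mathcal K$ *rank-stable* if the rank of every nonempty closed walk equals the least rank of its edges.

**Theorem 3.** *Consider the problem of deciding, for a system that follows $\mathcal K$, whether $A\|B^n$ can reach a deadlock for some $n$.*

*(a) If $\mathcal K$ is rank-stable, the problem is $\mathbf F_\omega$-complete. The upper bound also holds if $\mathcal K$ is part of the input.*

*(b) If $\mathcal K$ is not rank-stable, the problem is undecidable.*

*(c) Rank stability is decidable in polynomial time.*

**Example.** In the MESI model of [1], invalidation maps all states to $I$, and a read acts by an idempotent map, in both the faulty and the repaired version. A product that contains an invalidation has rank 1, and every other product equals the read map. So deadlocks can be detected exactly, even if a controller and rendezvous are added.

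In contrast, the single map $x\mapsto y\mapsto z\mapsto z$ is not rank-stable. Neither is the pair of transfers $x\mapsto z$ and $y\mapsto z$. The pair of transfers $x\mapsto y$ and $y\mapsto x$ is rank-stable.

Part (c) is proved in Appendix C.

### A. The Decidable Case

A *nested machine* is a vector addition system with states (VASS) that has distinguished counters $t_1,\dots,t_m$ and may test conditions of the form $t_1=\dots=t_j=0$. Reachability between two configurations of a nested machine is decidable [10] and lies in $\mathbf F_\omega$ [11].

Consider a relation $R$ between pairs $(q,\mathbf u)$ and $(q',\mathbf v)$, where $q,q'$ come from finite sets and $\mathbf u,\mathbf v$ are vectors over $\mathbb N$. We call $R$ *nested* if there is a nested machine with the following properties.

- It has an entry state for each $q$, an exit state for each $q'$, and disjoint lists of input and output counters that are never tested.
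- $(q,\mathbf u)\,R\,(q',\mathbf v)$ holds if and only if it can go from entry $q$ with $\mathbf u$ in the inputs to exit $q'$ with $\mathbf v$ in the outputs. At both ends all other counters are zero.

We call $R$ *monotone* if $(q,\mathbf u)\,R\,(q',\mathbf v)$ implies $(q,\mathbf u+\mathbf w)\,R\,(q',\mathbf v+\mathbf w)$ for all $\mathbf w\ge\mathbf 0$. The following closure properties go back to Reinhardt [10]. A proof is in Appendix B.

**Lemma 5.** *Semilinear relations are nested. Nested relations are effectively closed under union, composition, and product with an identity relation. The reflexive-transitive closure of a monotone nested relation is effectively nested.*

A broadcast step need not be monotone in this sense, because it moves the extra processes. Rank stability restores monotonicity at the steps of least rank.

**Lemma 6.** *If a system, possibly under a finite monitor, follows a rank-stable skeleton, then the reachability relation of its product with the skeleton is nested. A machine for it can be built in elementary time.*

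*Proof.* The control state consists of the states of $A$ and of the monitor, and a vertex of the skeleton. We split a broadcast sent by a $B$-process into two moves. The first takes the sender out of the vector, stores its target in the control state, and moves the receivers. The second, which must come next, puts the sender back.

Let $Step_e$ be the relation of the broadcast moves that apply $f_e$ and advance along the edge $e$. Let $Step_0$ contain all other moves. These relations are semilinear, and $Step_0$ is monotone. We write $;$ for the composition of relations.

For a set $G$ of edges and a map $g:P\to P$, let $Reach_{G,g}$ relate the ends of those paths whose walk stays in $G$ and has the map $g$. Additional processes can follow such a path passively. Writing $g\mathbf w$ for the result of moving the processes in $\mathbf w$ by $g$, we get

$$(q,\mathbf u)\,Reach_{G,g}\,(q',\mathbf v)\ \Longrightarrow\ (q,\mathbf u+\mathbf w)\,Reach_{G,g}\,(q',\mathbf v+g\mathbf w).\tag{3}$$

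The same holds for $Step_e$ and $f_e$.

We show by induction on $|G|$ that every $Reach_{G,g}$ is nested. For $G=\emptyset$, it is $Step_0^*$ or empty. Otherwise, let $e\in G$ have least rank, and put $G'=G\setminus\{e\}$ and $I=\operatorname{im}f_e\subseteq P$. After $Step_e$, the vector is supported on $I'=I\cup(Q_B\setminus P)$.

Consider a piece of a path that starts right after one use of $e$ and ends right after the next. Its walk is closed and ends with $e$, which is an edge of least rank in it. Let $h$ be its map. By rank stability, both $h$ and $h^2$ have rank $|I|$. As $\operatorname{im}h\subseteq I$, the map $h$ permutes $I$. So the piece belongs to one of the relations

$$J_\pi=\bigcup_{g\,:\,(f_e\circ g)|_I=\pi}Reach_{G',g}\,;\,Step_e ,$$

where $\pi$ is a permutation of $I$. These relations are nested by induction.

We now store the accumulated permutation $\sigma$ in the control state. On vectors in $\mathbb N^{I'}$, define $J$ by

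$$(q,\sigma,\mathbf u)\,J\,(q',\pi\sigma,\mathbf v)\iff(q,\sigma\mathbf u)\,J_\pi\,(q',\pi\sigma\mathbf v).$$

The relation $J$ is nested by Lemma 5. It is also monotone: adding $\mathbf w$ to $\mathbf u$ adds $\sigma\mathbf w$ to the actual vector, and by (3) this arrives as $\pi\sigma\mathbf w$. Hence $J^*$ is nested.

A path over $G$ either avoids $e$ or consists of the following parts:

1. a path in some $Reach_{G',g_1}$, followed by $Step_e$;
2. a $J^*$-path from the identity to some $\sigma$, whose result is then permuted by $\sigma$;
3. a path in some $Reach_{G',g_2}$.

Its map is then $g_2\circ\sigma\circ f_e\circ g_1$. So $Reach_{G,g}$ is a finite union of compositions of nested relations.

Each level of the induction combines exponentially many machines of the level below, and there is one level per edge. The construction is therefore elementary. ∎

*Proof of Theorem 3(a).* Whether a configuration is deadlocked depends only on its control state and on its counters capped at 2. So the deadlocked configurations form a semilinear set, and so do the initial ones. By Lemmas 5 and 6, deadlock detection reduces to one reachability question for a nested machine.

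For hardness, note that a pairwise system follows every skeleton once $P$ is added as a set of unused states. VASS reachability reduces to deadlock detection in pairwise systems [2], and it is $\mathbf F_\omega$-hard [12], [13]. ∎

### B. The Undecidable Case

A drop in rank yields a track of states along which a number can be carried forever, and which a process cannot rejoin once it has fallen behind.

*Proof of Theorem 3(b).* Take a closed walk whose rank is less than the rank of each of its edges. Replacing it by a power, we may assume that its map $g=f_k\circ\dots\circ f_1$ is idempotent. Indices are taken modulo $k$, and *phase $t$* is the time between the broadcasts $f_t$ and $f_{t+1}$.

*The track.* Put $Z_0=\operatorname{im}g$ and $Z_t=f_t(Z_{t-1})$. Then $Z_k=Z_0$, and $|Z_t|\le\operatorname{rank}g<\operatorname{rank}f_t$.

The *depth* of $p\in P$ in phase $t$ is the least number of further broadcasts after which a process starting in $p$ is in the set $Z_s$ of the then current phase $s$. It is at most $2k$. Each broadcast lowers a positive depth by one and preserves depth 0.

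Let $\Delta_t$ be the greatest depth in phase $t$. Since $\operatorname{im}f_{t+1}\not\subseteq Z_{t+1}$, we have $\Delta_t\ge2$. Also $\Delta_t\ge\Delta_{t-1}-1$. Call phase $t$ *active* if $\Delta_t\ge\Delta_{t-1}$. By periodicity, some phase is active.

We choose a *departure state* $l_t$ of depth $\Delta_t$ in each phase, and define the *arrival state* $a_{t+1}=f_{t+1}(l_t)$, which has depth $\Delta_t-1$. In an active phase, let $l_t$ be any state of depth $\Delta_t$, so that $l_t\neq a_t$. In the other phases, let $l_t=a_t$. Going once around the cycle from an active phase defines all these states.

Suppose that a process has depth less than $\Delta_s$ at the end of phase $s$. As $\Delta_s\ge2$, its depth in phase $s+1$ is less than $\Delta_s-1\le\Delta_{s+1}$. In particular, it is not in $a_{s+1}$. Induction gives the following property.

$(*)$ A process that is left in $a_t$ at the end of an active phase, and is afterwards moved only by broadcasts, is never again in the arrival state of the current phase.

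*The system.* Let $Q_B=P\cup\{init\}$ with $init\notin P$. The controller sends all broadcasts. It first follows a walk to the cycle and then goes around the cycle. In an active phase it may use two rendezvous actions that belong to this phase: $take$ moves a process from $a_t$ to $init$, and $put$ moves one from $init$ to $l_t$.

Given a two-counter machine, encode the counter values $(i,j)$ by $2^i3^j$ processes on the track, as in [26]. In the first active phase, $A$ performs one $put$. In each later one it simulates an instruction, guessing the branch of a test. With $p\in\{2,3\}$ the prime of the counter, it performs

- $(take\ put^p)^*$ for an increment,
- $(take^p\ put)^*$ for a decrement,
- $(take^p\ put^p)^*\ take^r\ put^r$ with $0<r<p$ for a successful zero test.

If the machine halts, $A$ performs $take^*$ in the next active phase and enters a state $fin$ without transitions. All other states of $A$, and all states in $P$, get $\tau$-loops. This system follows $\mathcal K$. It is deadlocked exactly if $A$ is in $fin$ and $P$ is empty.

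If the machine halts, a faithful simulation with enough processes reaches such a deadlock. Conversely, by $(*)$ a process that is left behind stays in $P$ forever. So a run into a deadlock empties the arrival state in every active phase. Then every guess and every encoded value is correct, and the machine halts. ∎

## VI. Extensions

### A. Repair with Exact Deadlock-Freedom

Call a monitor *correct* if it is safe and deadlock-free. An instance *follows* $\mathcal K$ if its system does so under every monitor.

**Theorem 4.** *Consider the instances that follow a skeleton $\mathcal K$.*

*(a) If $\mathcal K$ is rank-stable, the existence of a correct monitor with a given number of states is $\mathbf F_\omega$-complete, already for one state.*

*(b) If $\mathcal K$ is rank-stable, the existence of a finite correct monitor is semi-decidable. It is undecidable, already for pairwise systems in scheduler mode.*

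*(c) If $\mathcal K$ is not rank-stable, neither problem is semi-decidable.*

*Proof.* The set ${\uparrow}ERR$ is semilinear. So for a rank-stable skeleton, Lemma 6 decides in $\mathbf F_\omega$ whether a finite monitor is correct. Enumerating monitors gives the upper bounds in (a) and (b).

If $\Gamma=\{\delta\}$ and $ERR=\emptyset$, a correct monitor exists if and only if the system is deadlock-free. The reductions for Theorem 3 thus give the hardness in (a), and they reduce non-halting to the problems in (c).

For the undecidability in (b), take a deterministic two-counter machine with an accepting and a rejecting state. Let $B$ move from $init$ to $c_j$ on $inc_j?$ and back on $dec_j?$. The scheduler follows the program.

- An increment state has a transition $inc_j!$ and a $\tau$-loop.
- A test state $\ell$ has a transition $dec_j!$ to its nonzero branch and a $\tau$-transition to a new state $z_\ell$. From $z_\ell$, a $\tau$-transition leads to the zero branch.
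- The accepting state has a $\tau$-loop.

A restriction keeps at least one transition of each test state, and all other transitions. It is an error if $A$ is in the rejecting state, or in $z_\ell$ while the tested state $c_j$ is occupied.

If the machine accepts, the monitor that replays its finite computation is correct. If there are too few processes, $A$ stays on the $\tau$-loop of an increment state.

If the machine rejects, take $n$ larger than the length of its computation, and follow this computation under a supposedly correct monitor. At a test of a nonzero counter, safety forces the monitor to enable only $dec_j!$. At a test of a zero counter, deadlock-freedom forces it to enable the $\tau$-transition. So the rejecting state is reached, a contradiction.

Accepting and rejecting machines are recursively inseparable, which proves the claim. ∎

### B. Repair with Approximate Deadlock Detection

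Monitors of any size can still be combined with a deadlock check by counter abstraction, of the kind proposed in [1]. For $k\ge2$, cap all counters at $k$, and give the resulting finite system the images of all steps $\to_{\gamma,o}$. Call a monitor *$k$-certified* if, under this monitor, the finite system never reaches the image of a configuration that is deadlocked under the current restriction. Such a monitor is deadlock-free. The two-state scheduler from the introduction is 2-certified.

**Corollary 2.** *For arbitrary instances and given $k\ge 2$, the existence of a finite, safe and $k$-certified monitor is decidable.*

*Proof.* Every abstract step is the image of a step with at most $2k|Q_B|+2$ $B$-processes: keep the active ones, and up to $k$ for each source state and each target state. So the abstraction is computable.

Run Lines 1–4 of Algorithm 1 on the disjoint union of the system and its abstraction, with abstract states ordered by equality. Add the abstract initial states to $S_0$. Add $(\gamma,\{\hat s\})$ to $E_0$, and extend $L_0$ accordingly, whenever the abstract state $\hat s$ is deadlocked under $\gamma$. The proof of Theorem 1 shows that the test in Line 3 succeeds exactly if a monitor as required exists. ∎

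## VII. Related Work

The repair problem, its Boolean constraints, and the undecidability of deadlock detection for unrestricted broadcasts come from Jacobs, Sakr and Völp [1]. Parameterized synthesis by cutoffs [23], [24] searches implementations of growing size and gives semi-decision procedures. All memory in our monitors is driven by one sequence of observations. Private memory in each process leads to distributed synthesis, which is undecidable in general [25] and is not treated here.

Algorithm 1 uses the antichain method of De Wulf, Doyen and Raskin [6]. Dimitrova and Finkbeiner [5] already combined a backward search over sets of states with a well-quasi-order, in order to solve lossy channel games under incomplete information. We claim no novelty for this principle. Building a finite automaton from downward-closed invariants is also the idea behind regular separability of well-structured systems [27]. Our contribution on this side is the matching lower bound for systems that are ordinary Petri nets. By comparison, the related perfect-information problem, state reachability in alternating VASS, is 2-EXPTIME-complete [17].

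Computing a fast-growing function and then its inverse is the scheme used for lossy counter and channel systems [8], [9]. The encoding of ordinals in Lemma 4(b) is from Balasubramanian [7], who credits Abriola, Schmitz and Schnoebelen. Hofman and Totzke [15] obtain Ackermann-hardness by storing counters in the parallel runs of a one-counter net. Letting either a counter process or a distinguished process perform the same action resembles Hirshfeld's technique for communication-free nets [16].

Reachability is undecidable for Petri nets with two reset or transfer arcs [18]. It is decidable with nested zero tests [10], and Akshay et al. [19] study hierarchies of inhibitor, reset and transfer arcs. Blondin and Raskin [20] prove a dichotomy for affine VASS over classes of matrices that may be applied to arbitrary counters. In that setting, everything beyond permutations is undecidable. Theorem 3 classifies the fixed sets of broadcast matrices that individual protocols use.

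Guillou, Sangnier and Sznajder [21] regain decidability for wait-only protocols, a restriction on templates rather than on matrices. Eichler, Jacobs and Weil-Kennedy [22] treat systems whose (0,1)-counter abstraction is precise, which rendezvous and broadcast systems in general are not.

## VIII. Conclusion and Future Work

For rendezvous and broadcast systems, it is decidable whether a monitor of any size can avoid an upward-closed set of errors, and this problem is hyper-Ackermann-complete. For deterministic receivers, rank stability determines for which skeletons deadlock detection is decidable. It also determines when repair by deleting transitions can avoid deadlocks exactly. The two extensions cannot be combined exactly, but they can be combined through counter abstraction.

These are worst-case results, and we have not implemented the algorithms. Two questions remain. The lower bound uses actions that label several client transitions, so repair may be easier if every message identifies its transition. The dichotomy assumes deterministic receivers, and we do not know the boundary when broadcasts act by relations instead of maps.

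## Appendix A: The Upper Bound in Theorem 2

Order $r$-tuples of finite subsets of $\mathbb N^d$ componentwise by $H\subseteq{\downarrow}H'$. A sequence is *bad* if no element is below a later one. The *norm* of a tuple is the largest cardinality or vector entry in it. We use the following case of [7, Theorem 4.5].

> Let $g$ be strictly increasing with $g(x)\ge x$, let $h(x)=4x\,g(x)$, and let $n_0>0$. A bad sequence whose $i$-th element has norm at most $g^i(n_0)$ has length at most $h_\alpha(4n_0\max(d,r))$. Here $\alpha=\omega^{\omega^{d-1}\cdot r}$, and $h_\alpha$ is the Cichoń function of $h$.

Take $d=|Q_B|$ and $r=|\Gamma|\,|Q_A|$. Represent a pair $(\gamma,H)$ by the tuple whose component $(\gamma,q)$ is $\{\mathbf c:(q,\mathbf c)\in H\}$ for each $q$, and whose other components are empty. All sets $H$ in the algorithm are nonempty. So the pairs $(\gamma_i,H_i)$ from the termination proof give a bad sequence of tuples.

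Let $n_E$ bound $|s|$ for $s\in ERR$. By the definition of $pb$, the configurations in $H_i$ have at most $n_E+2i+2$ $B$-processes. The $i$-th tuple thus has norm at most $(n_E+2i+3)^d$, and we can take $n_0=(n_E+3)^d$ and $g(x)=x^2$.

Let $x=4n_0\max(d,r)$, and let $F_{h,\beta}$ be the fast-growing functions with base function $h$. By the standard relations between these hierarchies, the number of failing rounds is at most

$$h_\alpha(x)\le F_{h,\,\omega^{d-1}\cdot r}(x)\le F_{h,\,\omega^\omega}(x).$$

The running time is elementary in this number and in the size of the instance. Since $h$ is a fixed polynomial, the problem is in $\mathbf F_{\omega^\omega}$ by [4, Corollary 4.3 and Lemma 4.6]. ∎

## Appendix B: Proof of Lemma 5

*Semilinear relations.* For a linear relation, the machine subtracts the input part of the base vector and adds its output part. It then does the same with each period, any number of times. Semilinear relations are finite unions of these.

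*Union and product.* For a union, the machines share their tested, input and output counters, and the entry state chooses between them. For a product with an identity, a loop moves further input counters to further output counters.

*Composition.* The machines share their tested counters, and the outputs of the first are the inputs of the second. All other counters are separate. Run the first machine, test all tested counters for zero, and run the second. The remaining counters of the first machine are not touched again, so the final condition checks that they were left at zero.

*Closure of a monotone relation $R$.* Keep the current vector in new untested counters, which also serve as inputs. One iteration moves an arbitrary part of this vector to the inputs of the machine for $R$ and runs that machine. It then moves the outputs back and tests *all* counters of that machine for zero. The tests remain nested if the previously untested counters are placed after the tested ones.

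An iteration leads from $(q,\mathbf u+\mathbf w)$ to $(q',\mathbf v+\mathbf w)$, where $(q,\mathbf u)\,R\,(q',\mathbf v)$. By monotonicity this is an $R$-step, and $\mathbf w=\mathbf 0$ yields every $R$-step. After any number of iterations, the vector is moved to new output counters. ∎

## Appendix C: Proof of Theorem 3(c)

For $r\le|P|$, let $\mathcal K_r$ be the subgraph of the edges of rank at least $r$. Rank stability fails if and only if, for some $r$, some closed walk in $\mathcal K_r$ has rank less than $r$.

For each $r$ and each vertex $v$, we find the least rank of a closed walk at $v$ in $\mathcal K_r$ by the pair-merging method known from synchronizing automata. Start with $W=P$. While some closed walk at $v$ merges two elements of $W$, replace $W$ by its image under this walk. Such a walk is found by a search on triples of a vertex and two elements of $P$. There are fewer than $|P|$ rounds.

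At the end, $W$ is the image of a closed walk at $v$, possibly the empty one. Every closed walk at $v$ is injective on $W$ and so has rank at least $|W|$. Hence the least rank is $|W|$, and it suffices to test whether $|W|<r$. ∎
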